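\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={16.4cm,22cm}]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The exact speed limit of descent directions in vector optimization, and a three-term conjugate gradient method with multi-step quadratic convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best linear rate with which a monotone method can approach a nondegenerate interior Pareto point along common descent directions. It equals $\max\{0,(\chi-1)/(\chi+1)\}$, where $\chi$ measures the negative curvature of the individual objectives. Hence no such method converges superlinearly when $\chi>1$, whatever information it uses. All such methods also need $\Omega(\varepsilon^{-2})$ iterations in the worst case, already for two infinitely smooth objectives of three variables. We then construct a three-term Polak-Ribi\`ere-Polyak method that overcomes the local barrier by searching along a parabola. It is monotone and globally convergent, uses only first derivatives and $O(mn)$ storage, and converges $(n-m+1)$-step quadratically at every nondegenerate interior Pareto point. One more step per cycle covers the boundary of the Pareto set. The objectives need not be convex and the ordering cone need not be polyhedral. Finally, termination on convex quadratics in a bounded number of steps is impossible for monotone methods built from arithmetic operations and square roots.
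\end{abstract}

\section{Introduction}
The conjugate gradient (CG) method minimizes a smooth function $F:\R^n\to\R$ by the recurrence
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-\nabla F(x^0),\qquad d^k=-\nabla F(x^k)+\beta_kd^{k-1}.$$
A standard choice of $\beta_k$ is the Polak-Ribi\`ere-Polyak (PRP) parameter
$$\beta_k=\frac{\ip{\nabla F(x^k)}{\nabla F(x^k)-\nabla F(x^{k-1})}}{\|\nabla F(x^{k-1})\|^2}.$$
Two classical theorems separate this method from steepest descent. With exact line searches, it minimizes a strongly convex quadratic in at most $n$ steps \cite{HS}. If it is also restarted every $n$ steps, it converges $n$-step quadratically near a nondegenerate minimizer \cite{Coh}. Three-term and projected variants \cite{ZZL,Che,NYF} give sufficient descent for every line search, and they can retain this rate \cite{LT}.

Vector optimization replaces $F$ by a map $\Phi:\R^n\to\R^m$ whose values are ordered by a cone $E$. Its line search methods choose a direction along which all objectives decrease, and accept a step only if all of them have decreased. This is the pattern of the steepest descent \cite{GS}, Newton \cite{FGS} and BFGS \cite{PS} methods. Lucambio P\'erez and Prudente \cite{LP} brought CG methods into this framework; see \cite{LP2,HL} for recent developments. Lin and Du \cite{LD} proposed a three-term PRP method, called TT-PRP, whose directions have sufficient descent for every line search. They proved its global convergence under generalized Wolfe conditions and asked for a general form of three-term vector CG methods.

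The motivation in \cite{LD} is that CG methods should approach the speed of Newton-type methods without using Hessians. To our knowledge, however, no superlinear rate is known for any vector CG method. The finite procedure of \cite{FGM} must be given directions that are conjugate for all Hessians at once, and He and Liu \cite{HL} list conjugacy and finite termination as open problems. The superlinear rates in \cite{FGS,PS} use $n\times n$ matrices and assume that every Hessian is positive definite. Chen and Yang \cite{CY} work under a set of hypotheses in which only an aggregated Hessian must be positive definite. We will see that this last condition alone cannot suffice for a monotone method that moves along descent directions. The lower bounds of \cite{Sam} are lifted from scalar problems and concern first-order oracles, so they do not detect this obstruction.

This paper determines how much of the classical theory survives in vector optimization. The main results are the following.
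\begin{itemize}
\item We find the exact best rate of all monotone methods that move along descent directions, at every nondegenerate interior Pareto point (Theorem \ref{Trate}). The rate can be arbitrarily close to one, even for a method that knows $\Phi$ completely.

\item All these methods need $\Omega(\varepsilon^{-2})$ iterations in the worst case, under bounds on derivatives of every order (Theorem \ref{Tglobal}). Thus none of them improves on the order of complexity of steepest descent.

\item The $n$-step termination theorem has no monotone vector analogue based on arithmetic operations and square roots, even for $n=m=2$ (Theorem \ref{Tfinite}).

\item The $n$-step quadratic convergence theorem does have one. We give a general three-term form and derive from it a monotone method that converges multi-step quadratically at every nondegenerate Pareto point, for every ordering cone (Theorem \ref{Tmain}). For locally strongly convex objectives its steps are eventually ordinary generalized Wolfe steps. In general it searches along a parabola.
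\end{itemize}

Several ingredients of the method are borrowed. For $m=1$ the direction is that of Cheng \cite{Che}. For $m>1$ the iteration imitates a Riemannian CG method \cite{Smi} on a level set of the differences of the objectives. The parabola is a second-order correction of the kind used against the Maratos effect in constrained optimization \cite{MP}. Matching the slope of each objective to its curvature is also the idea behind the scaling in \cite{CTY}. The comparison with linear CG in Lemma \ref{Lsweep} follows the strategy of Cohen \cite{Coh}.

Sect.~2 collects notation and local estimates. Sect.~3 proves the three impossibility results. Sect.~4 introduces the direction and the search rule. Sects.~5 and 6 establish global and quadratic convergence, and Sect.~7 lists some open questions.

\section{Preliminaries}
Let $E\subset\R^m$ be a closed, convex and pointed cone with nonempty interior, and let $E^*$ be its dual cone. We write $y\preceq y'$ if $y'-y\in E$, and $y\prec y'$ if $y'-y\in\inte E$. We consider
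\begin{equation}\label{P}
\min_E\ \Phi(x),\qquad x\in\R^n,
\end{equation}
where $n\ge m$ and $\Phi:\R^n\to\R^m$ has a locally Lipschitz second derivative. Its Jacobian is denoted by $J(x)$.

Fix $\xi\in\inte E$ and put
$$V:=\{v\in E^*:\ip v\xi=1\},\qquad \gamma(y):=\max_{v\in V}\ip vy,\qquad \lambda(x,d):=\gamma(J(x)d).$$
The set $V$ is compact and convex. The function $\gamma$ is sublinear and Lipschitz, and
$$\gamma(y+t\xi)=\gamma(y)+t,\qquad y\preceq t\xi\iff\gamma(y)\le t.$$
For $E=\R^m_+$ we take $\xi=(1,\dots,1)^T$, so that $V$ is the unit simplex. A vector $d$ is a \emph{descent direction} at $x$ if $\lambda(x,d)<0$, and $x$ is \emph{critical} if there is none. The steepest descent direction $\vartheta(x)$ is the minimizer of $\lambda(x,d)+\|d\|^2/2$.

\begin{lemma}[\cite{GS}]
The map $\vartheta$ is continuous and vanishes exactly at the critical points. Moreover, $\lambda(x,\vartheta(x))=-\|\vartheta(x)\|^2$, and $\vartheta(x)=-J(x)^Tv$ for every minimizer $v$ of $\|J(x)^Tv\|$ over $V$.
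\end{lemma}
In particular,
\begin{equation}\label{cs}
\lambda(x,d)\ge-\|\vartheta(x)\|\,\|d\|\qquad\text{for all }x,d.
\end{equation}

\begin{definition}[\cite{LD}]
Let $0<\rho<\sigma<1$ and $\mu>0$. A vector $s$ with $\lambda(x,s)<0$ is a \emph{generalized Wolfe step} at $x$ if
$$\Phi(x+s)\preceq\Phi(x)+\rho\lambda(x,s)\xi,\qquad \sigma\lambda(x,s)\le\lambda(x+s,s)\le-\mu\lambda(x,s).$$
\end{definition}

Let $x^*$ be a critical point at which $J_*:=J(x^*)$ has rank $m-1$. There is then a unique $w^*\in V$ with $J_*^Tw^*=0$, and the range of $J_*$ is $(w^*)^\perp$. Put
$$f(x):=\ip{w^*}{\Phi(x)-\Phi(x^*)},\qquad H:=\nabla^2f(x^*),\qquad Q(s):=D^2\Phi(x^*)[s,s]\in\R^m,$$
$$K:=\{s:J_*s\preceq0\},\qquad T:=\ker J_*,\qquad q:=\dim T=n-m+1.$$
Let $P$ be the orthogonal projector onto $T$.

\begin{definition}
Such a point $x^*$ is \emph{nondegenerate} if $\ip s{Hs}>0$ for all $s\in K\setminus\{0\}$. It is \emph{interior} if $w^*\in\inte E^*$, in which case $K=T$.
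\end{definition}
This is the classical second-order sufficient condition for local Pareto optimality \cite{Wan}. It does not require any objective, or any weighted sum of objectives, to be convex.

In local estimates, the constants in $O(\cdot)$ depend only on the problem, on $x^*$ and on the fixed parameters. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

\begin{lemma}\label{Lloc}
Let $x^*$ be nondegenerate.
\begin{enumerate}
\item[\rm(i)] There is $\delta>0$ such that $\gamma(J_*s)\le\delta\|s\|$ implies $\ip s{Hs}\ge\delta\|s\|^2$.
\item[\rm(ii)] If $\ip v\xi=1$, then $v-w^*=O(\|J_*^Tv\|)$.
\item[\rm(iii)] Let $u=x-x^*$ be small. Then $\vartheta(x)=O(\|u\|)$. If $\Phi(x^*)\preceq\Phi(x)$, then $f(x)\asymp\|u\|^2$ and $\|\vartheta(x)\|\asymp\|u\|$. If in addition $x^*$ is interior, then $u-Pu=O(\|u\|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the compactness of the unit sphere. Part (ii) holds because $\ker J_*^T=\R w^*$, so that $J_*^T$ is injective on $\xi^\perp$.

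For (iii), we have $\|\vartheta(x)\|\le\|J(x)^Tw^*\|=O(\|u\|)$. If $\Phi(x^*)\preceq\Phi(x)$, then $\gamma(-J_*u)\le O(\|u\|^2)$, and (i) gives $\ip u{Hu}\ge\delta\|u\|^2$. Hence
$$f(x)=\tfrac12\ip u{Hu}+O(\|u\|^3)\asymp\|u\|^2.$$
Write $\vartheta(x)=-J(x)^Tv$ with $v\in V$. By (ii), $v=w^*+O(\|u\|)$. Expanding at $x$ gives
$$0\ge\ip v{\Phi(x^*)-\Phi(x)}=\ip{\vartheta(x)}u+\tfrac12\ip u{Hu}+O(\|u\|^3),$$
so $\|u\|=O(\|\vartheta(x)\|)$. Finally, if $w^*\in\inte E^*$, then $\|y\|=O(\ip{w^*}y)$ for $y\in E$. Thus $\Phi(x)-\Phi(x^*)=O(\|u\|^2)$. This yields $J_*u=O(\|u\|^2)$, which is the last claim.
\end{proof}

\section{Limits of descent methods for vector optimization}
\begin{definition}
We call $\{x^k\}$ a \emph{descent sequence} if, for all $k$,
\begin{equation}\label{ds}
J(x^k)(x^{k+1}-x^k)\preceq0\qquad\text{and}\qquad\Phi(x^{k+1})\preceq\Phi(x^k).
\end{equation}
\end{definition}
Every method that takes Armijo or Wolfe steps along descent directions generates a descent sequence. Nothing is assumed about how the directions and step sizes are found.

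Let $x^*$ be nondegenerate and interior. Then $\|s\|_H:=\ip s{Hs}^{1/2}$ is a norm on $T$. Define
$$\Gamma(s):=\max\{-\ip v{Q(s)}:v\in E^*,\ w^*-v\in E^*\},\qquad
\chi:=\min_{s\in T\setminus\{0\}}\frac{\Gamma(s)}{\|s\|_H^2}.$$
The maximum is over a compact set that contains $0$, so $\chi\ge0$. For $E=\R^m_+$,
$$\Gamma(s)=\sum_{i=1}^mw_i^*\max\{0,-\ip s{\nabla^2\Phi_i(x^*)s}\}.$$
In particular $\chi=0$ for scalar problems and for convex objectives.

\begin{theorem}\label{Trate}
Let $x^*$ be nondegenerate and interior, and put $r^*:=\max\{0,\frac{\chi-1}{\chi+1}\}$.
\begin{enumerate}
\item[\rm(i)] Every descent sequence with $x^k\to x^*$ and $x^k\ne x^*$ satisfies
$$\liminf_{k\to\infty}\frac{f(x^{k+1})}{f(x^k)}\ge(r^*)^2\qquad\text{and}\qquad\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge r^*.$$
\item[\rm(ii)] For every $r\in(r^*,1)$ there is a descent sequence, with $\prec$ in both parts of \eqref{ds}, such that $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to r$.
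\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $\varepsilon=\|x^k-x^*\|$, $u=P(x^k-x^*)$ and $u'=P(x^{k+1}-x^*)$. We have $\Phi(x^*)\preceq\Phi(x^{k+1})\preceq\Phi(x^k)$. Lemma \ref{Lloc}(iii) therefore gives $x^{k+1}-x^*=O(\varepsilon)$, $\|u\|\asymp\varepsilon$ and
$$x^{k+1}-x^k=u'-u+O(\varepsilon^2).$$
It also gives $2f(x^k)=(1+O(\varepsilon))\|u\|_H^2$, and likewise for $x^{k+1}$ and $u'$.

Let $v\in E^*$ and $w^*-v\in E^*$. Using the second condition in \eqref{ds} and then the first, we get
\begin{align*}
f(x^{k+1})-f(x^k)&\le\ip v{\Phi(x^{k+1})-\Phi(x^k)}\\
&\le\ip v{\Phi(x^{k+1})-\Phi(x^k)-J(x^k)(x^{k+1}-x^k)}\\
&=\tfrac12\ip v{Q(u'-u)}+O(\varepsilon^3).
\end{align*}
Minimizing over $v$ yields
$$\|u'\|_H^2+\chi\|u'-u\|_H^2\le(1+O(\varepsilon))\|u\|_H^2.$$
Let $t_k=\|u'\|_H/\|u\|_H$. By the triangle inequality, $t_k^2+\chi(1-t_k)^2\le1+O(\varepsilon)$, that is,
$$(1-t_k)\big(\chi-1-(\chi+1)t_k\big)\le O(\varepsilon).$$
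Hence $\liminf t_k\ge r^*$, and both claims follow.

(ii) Choose $e\in T$ with $\|e\|_H=1$ and $\Gamma(e)=\chi$. Put $c=Q(e)$, so that $\ip{w^*}c=1$. The conic program
$$\inf\{\ip{w^*}b:b\in E,\ b+c\in E\}$$
is strictly feasible, and its dual is the program that defines $\Gamma(e)$. Its value is therefore $\chi$. Since $(1+r)/(1-r)>\chi$, we can add a positive multiple of $\xi$ to a nearly optimal point and obtain $b$ with
$$b\in\inte E,\qquad b+c\in\inte E,\qquad\ip{w^*}b=\frac{1+r}{1-r}.$$
The vector $\frac{1-r}{1+r}b-c$ is orthogonal to $w^*$, so it equals $2J_*p$ for some $p$. Put $x(\tau)=x^*+\tau e+\tau^2p$. Taylor's formula gives
\begin{align*}
\Phi(x(r\tau))-\Phi(x(\tau))&=-(1-r^2)\tau^2(J_*p+c/2)+O(\tau^3)\\
&=-\tfrac12(1-r)^2\tau^2b+O(\tau^3),\\
J(x(\tau))(x(r\tau)-x(\tau))&=-\tau^2\big((1-r)c+(1-r^2)J_*p\big)+O(\tau^3)\\
&=-\tfrac12(1-r)^2\tau^2(b+c)+O(\tau^3).
\end{align*}
Both vectors lie in $-\inte E$ for small $\tau>0$. So $x^k=x(\tau_0r^k)$ has the required properties when $\tau_0>0$ is small.
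\end{proof}

\begin{example}\label{Echi}
Let $E=\R^2_+$, $x=(u,t)\in\R^{n-1}\times\R$, $a>1$ and
$$\Phi_1=(a+1)\|u\|^2+t,\qquad\Phi_2=-a\|u\|^2-t.$$
Every point $(0,t)$ is Pareto optimal, nondegenerate and interior, with $w^*=(\frac12,\frac12)$ and $f=\|u\|^2/2$. Although $H$ is the identity on $T$, we have $\chi=a$. The best rate of a descent sequence is $(a-1)/(a+1)$.
\end{example}

The same mechanism restricts the global complexity. We confine the iterates to a thin tube around a helix.

\begin{theorem}\label{Tglobal}
Let $E=\R^2_+$. For every integer $N\ge1$ there are $\Phi\in C^\infty(\R^3,\R^2)$ and $x^0$ such that every descent sequence starting at $x^0$ satisfies
$$\|\vartheta(x^k)\|\ge\frac1{1600\sqrt N}\qquad\text{for }k=0,\dots,N.$$
The level set $\Delta=\{x:\Phi(x)\preceq\Phi(x^0)\}$ is compact. The maps $\Phi$ and $J$ are bounded on $\Delta$, and each derivative of order at least two is bounded on $\R^3$, by constants independent of $N$.
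\end{theorem}
\begin{proof}
Write $x=(\zeta,t)\in\mathbf C\times\R$, with the real inner product on $\mathbf C$. Let $\theta=1/40$ and
$$\eta=\zeta-e^{\ii t},\qquad a(t)=(1+\ii)e^{\ii t},\qquad\Psi=\ip{a(t)}\eta+4|\eta|^2,\qquad\varphi(t)=\theta^2\Big(1-\frac t{\sqrt N}\Big)^2.$$
Fix a smooth nondecreasing function $\pi$ with $\pi(r)=r$ for $r\le1$ that is constant for $r\ge3$. Set $x^0=(1,0)$ and
$$\Phi_1=\varphi+\pi'(|\eta|^2)\Psi+2\pi(|\eta|^2),\qquad\Phi_2=\varphi-\pi'(|\eta|^2)\Psi.$$
Then $\Phi_1(x^0)=\Phi_2(x^0)=\theta^2$ and $\Phi_1+\Phi_2=2\varphi+2\pi(|\eta|^2)\ge0$. On $\Delta$ it follows that
$$|\eta|\le\theta,\qquad0\le t\le2\sqrt N,\qquad|\Phi_1|,|\Phi_2|\le\theta^2.$$
In particular $\Phi_2=\varphi-\Psi$ near $\Delta$. The functions $\Phi_i-\varphi$ do not depend on $N$, are periodic in $t$, and are constant for $|\zeta|\ge3$. This proves the stated bounds.

Consider a step from $x$ to $x'$, both in $\Delta$, with $\tau:=t'-t>0$. Let $\eta'$ be the value of $\eta$ at $x'$. For a function $F$, let $D_F=F(x')-F(x)-\ip{\nabla F(x)}{x'-x}$. Put
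$$M=\min\{\tau,\tau^2\},\qquad R=e^{\ii t}(e^{\ii\tau}-1-\ii\tau),\qquad
\psi=-\ip{a(t)}R=(1-\cos\tau)+(\tau-\sin\tau).$$
Then $|R|\le\psi$. Also $\psi\ge M/2$. Indeed, as a function of $\tau$, we have $\psi(0)=\psi'(0)=0$ and $\psi''\ge1$ on $[0,1]$, while $\psi\ge1+\tau-\sqrt2\ge\tau/2$ for $\tau\ge1$.

The derivative of $\eta$ at $x$ along $x'-x$ is $\eta'-\eta+R$. Moreover, $a(t')-a(t)-\ii\tau a(t)=(1+\ii)R$. Therefore
$$D_\Psi=\psi+\ip{(1+\ii)R}{\eta'}-8\ip\eta R+\tau\ip{\ii a(t)}{\eta'-\eta}+4|\eta'-\eta|^2.$$
The first three terms sum to at least $(1-(8+\sqrt2)\theta)\psi\ge3M/8$. The last two sum to at least $-\tau^2/8$, by completing the square, and also to at least $-2\sqrt2\theta\tau\ge-\tau/8$. Hence $D_\Psi\ge M/4$. Next, $D_\varphi=\theta^2\tau^2/N\le2\theta^2M\le M/8$. The first condition in \eqref{ds} now gives
$$\Phi_2(x')-\Phi_2(x)\le D_\varphi-D_\Psi\le-M/8.$$

Along a descent sequence, $\Phi_2$ never increases and falls by at most $2\theta^2$ in total. So the numbers $M$ of all steps with $\tau>0$ sum to at most $16\theta^2=1/100$. In particular $M=\tau^2$ for each of them. The Cauchy-Schwarz inequality yields $t_k\le\sqrt k/10$.

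Finally, $\Psi$ and $|\eta|^2$ have derivative zero along $d=(\ii\zeta,1)$. Both objectives thus have slope $\varphi'(t)$ along $d$, and $\ip{\vartheta(x)}d=-\varphi'(t)$. We have $\|d\|\le1.8$ on $\Delta$, and $|\varphi'(t_k)|\ge1.8\,\theta^2/\sqrt N$ for $k\le N$. Hence $\|\vartheta(x^k)\|\ge\theta^2/\sqrt N$.
\end{proof}

\begin{remark}
Theorem \ref{Tglobal} matches the $O(\varepsilon^{-2})$ bound for steepest descent \cite{FVV}. It has no scalar counterpart, since scalar line search methods attain $O(\varepsilon^{-3/2})$ \cite{RW}. Multiobjective regularization methods also attain better exponents \cite{CDM,GGM}. Their steps therefore cannot always satisfy \eqref{ds}.
\end{remark}

For convex quadratics we have $\chi=0$, and one may hope for finite termination. Here the obstruction is algebraic.

\begin{theorem}\label{Tfinite}
Let $E=\R_+^2$ and $\ell\ge1$. Consider a program that reads $x^0\in\R^2$ and the coefficients of two strongly convex quadratics on $\R^2$. It may use arbitrary real constants, and it performs at most $\ell$ arithmetic operations, square roots and sign tests. Then on some input it fails to return a Pareto optimal point $y$ with $\Phi(y)\preceq\Phi(x^0)$.
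\end{theorem}
\begin{proof}
Take $x^0=0$, $\kappa\ge64$ and
$$\Phi_1(y)=(y_1-1)^2+\kappa y_2^2,\qquad\Phi_2(y)=y_1^2+(y_2-1)^2.$$
If $\Phi(y)\preceq\Phi(0)$, then $\kappa y_2^2\le2y_1$ and $y_1^2\le2y_2$. Hence $0\le y_1\le2\kappa^{-1/3}$ and $0\le y_2\le2\kappa^{-2/3}$. At a Pareto optimal point the two gradients are linearly dependent, so $\kappa y_1y_2=(1-y_1)(1-y_2)\ge1/4$. Every correct output therefore satisfies
\begin{equation}\label{cube}
\tfrac18\kappa^{-1/3}\le y_1\le2\kappa^{-1/3}.
\end{equation}
We claim that, for all large $\kappa$, the first $j$ operations follow one fixed branch, and every number computed so far is a convergent Laurent series in $\kappa^{-1/2^j}$ with finite principal part. Indeed, such series form a field, and each has a constant sign for large $\kappa$. The square root of a positive one is such a series in $\kappa^{-1/2^{j+1}}$. The claim follows by induction.

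Consequently the output $y_1$ either vanishes for large $\kappa$ or is asymptotic to $C\kappa^{p/2^\ell}$, with $C\ne0$ and $p$ an integer. Both cases contradict \eqref{cube}.
\end{proof}

On these problems, $\vartheta$, the usual conjugate parameters and the exact step size each cost a bounded number of such operations. So no monotone method assembled from them terminates within a number of iterations that depends only on $n$ and $m$.

\section{Curvilinear three-term PRP CG method for vector optimization}
The TT-PRP direction of \cite{LD} is
$$d^k=\Big(1+\beta_k\frac{|\lambda(x^k,d^{k-1})|}{\|\vartheta(x^k)\|^2}\Big)\vartheta(x^k)+\beta_kd^{k-1},\qquad\beta_k\ge0.$$
Like every two-term direction with nonnegative parameters, it is a nonnegative combination of $\vartheta(x^0),\dots,\vartheta(x^k)$. Steepest descent is known to suffer when the objectives have different curvatures \cite{CTY}. The next example shows that such combinations inherit this defect, so that a different third term is needed even when $\chi=0$.

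\begin{example}
Let $E=\R^2_+$, $\|a\|=1$, $\kappa>3$ and
$$\Phi_1=\tfrac12\|x\|^2,\qquad\Phi_2=\tfrac\kappa2\|x-a\|^2.$$
The Pareto set is the segment $[0,a]$. Suppose that $\|x^0\|\le1/2$ and $\ip{x^0}{x^0-a}\le0$. Consider a descent sequence whose steps are combinations of the above kind. Both inequalities persist, since $2\ip x{x-a}=\|x\|^2+\|x-a\|^2-1$.

Let $F=\Phi_2-\Phi_1$. Then $\ip{\nabla F(x^j)}{\vartheta(x^j)}\ge0$. Indeed, either $\Phi_2$ has positive weight in $\vartheta(x^j)$ and so has the largest slope, or $\vartheta(x^j)=-x^j$. Convexity and monotonicity give $\ip{x^k-x^j}{\vartheta(x^j)}\ge0$ for $j\le k$. As $\nabla^2F=(\kappa-1)I$, we get $\ip{\nabla F(x^k)}{\vartheta(x^j)}\ge0$. Since $\Phi_2$ does not increase, the step $s$ at $x=x^k$ therefore satisfies
$$\ip xs\le\kappa\ip{x-a}s\le-\kappa\|s\|^2/2.$$
Put $\tau=\ip xa\in[0,1/2]$. From $x-\tau a=(1-\tau)x+\tau(x-a)$ we obtain $\ip{x-\tau a}s\le-(\kappa+1)\|s\|^2/4$. Hence $\|s\|\le4\|x-\tau a\|/(\kappa+1)$, and
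$$\operatorname{dist}(x^{k+1},[0,a])\ge\frac{\kappa-3}{\kappa+1}\operatorname{dist}(x^k,[0,a])\qquad\text{for all }k.$$
\end{example}

A general three-term form is obtained from any matrix $R_k$ with $J(x^k)R_kJ(x^k)=J(x^k)$:
\begin{equation}\label{general}
d^k=\vartheta(x^k)+\beta_kd^{k-1}-\beta_kR_kJ(x^k)d^{k-1}.
\end{equation}
It satisfies $J(x^k)d^k=J(x^k)\vartheta(x^k)$. It thus has sufficient descent for every line search and every real $\beta_k$. For $m=1$ and $R_k=p^k/\ip{\nabla\Phi(x^k)}{p^k}$, this is the family of \cite{NYF}. We take $R_k$ to be the Moore-Penrose inverse. To handle the boundary of the Pareto set, we also allow the weights in $\vartheta$ to leave $V$.

Let the rows of $B\in\R^{(m-1)\times m}$ be an orthonormal basis of $\xi^\perp$. Call $x$ \emph{regular} if $A(x):=BJ(x)$ has rank $m-1$. At a regular point, let $w(x)$ be the unique minimizer of $\|J(x)^Tw\|$ subject to $\ip w\xi=1$, and put
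$$g(x):=J(x)^Tw(x),\qquad A(x)^+:=A(x)^T(A(x)A(x)^T)^{-1},\qquad P(x):=I-A(x)^+A(x).$$
Clearly $g(x)=-\vartheta(x)$ whenever $w(x)\in V$. Furthermore,
\begin{align}
g(x)&=P(x)J(x)^Tv&&\text{if }\ip v\xi=1,\label{id1}\\
J(x)d&=\ip{g(x)}d\,\xi&&\text{if }A(x)d=0,\label{id2}\\
J(x)A(x)^+By&=y-\ip{w(x)}y\,\xi&&\text{for }y\in\R^m.\label{id3}
\end{align}
Identity \eqref{id1} holds because $g(x)$ is the shortest vector in $J(x)^Tv+\operatorname{range}A(x)^T$. In each of the other two identities, both sides have the same image under $B$ and the same inner product with $w(x)$.

At regular points $y^0,y^1,\dots$ with $g^j:=g(y^j)\ne0$, define $d^0:=-g^0$ and
\begin{equation}\label{dir}
d^j:=-g^j+\beta_j\Big(P(y^j)d^{j-1}-\frac{\ip{g^j}{d^{j-1}}}{\|g^j\|^2}g^j\Big),\qquad
\beta_j:=\frac{\ip{g^j}{g^j-g^{j-1}}}{\|g^{j-1}\|^2}.
\end{equation}
The PRP parameter is not truncated.

\begin{theorem}\label{Tdesc}
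For any choice of the points $y^j$, the directions \eqref{dir} satisfy
$$J(y^j)d^j=-\|g^j\|^2\xi\qquad\text{and}\qquad\|d^j\|\ge\|g^j\|.$$
In particular, $\lambda(y^j,d^j)=\lambda(y^j,\vartheta(y^j))$ whenever $w(y^j)\in V$.
\end{theorem}
\begin{proof}
Both $g^j$ and the vector in parentheses lie in $\ker A(y^j)$, and they are orthogonal. The claims follow from \eqref{id2}.
\end{proof}

We now define the search rule. Fix $0<\rho<1/2$, $\rho<\sigma<1$ and $\mu>0$. Let $x$ be regular and let $\lambda(x,d)<0$. One evaluation of $\Phi$ gives
\begin{equation}\label{cnu}
c:=2\big(\Phi(x+d)-\Phi(x)-J(x)d\big),\qquad\nu:=-\tfrac12A(x)^+Bc.
\end{equation}
Set $\bar\alpha:=-\lambda(x,d)/\ip{w(x)}c$ if the denominator is positive, and $\bar\alpha:=1$ otherwise. The new point $S(x,d)$ is chosen as follows.
\begin{itemize}
\item[(S1)] If $\bar\alpha d+2\bar\alpha^2\nu$ is a generalized Wolfe step at $x$, take this step.
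\item[(S2)] Otherwise move to $x+\alpha d+\alpha^2\nu$, where $\alpha$ is the first of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ with
$$\Phi(x+\alpha d+\alpha^2\nu)\preceq\Phi(x)+\rho\alpha\lambda(x,d)\xi.$$
\end{itemize}
The backtracking is finite because the parabola is tangent to $d$. To second order, (S1) is designed to make all objectives stationary along the step at the same point, and (S2) to make them all decrease by the same amount.

A \emph{sweep} from $x$ starts at $y^0=x$ and sets $y^{j+1}=S(y^j,d^j)$ for $j=0,\dots,q-1$, where $q=n-m+1$. It stops early if $y^j$ is not regular or if $g^j=0$. We denote its last point by $\mathcal C(x)$.

\section{Global convergence}
The complete method consists of restarted sweeps. Step 3 moves along the Pareto set when a sweep ends with inadmissible weights, and Step 4 is a safeguard.

\medskip
\noindent\rule{\linewidth}{1.2pt}\\
{\bf Algorithm CT-PRP:} A curvilinear three-term PRP CG method\\[-2mm]
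\rule{\linewidth}{1.2pt}

\noindent{\bf Step 1.} Choose $x^0$ and set $k\leftarrow0$.

\noindent{\bf Step 2.} Let $h:=\|\vartheta(x^k)\|$. If $h=0$, stop. Otherwise set $y:=\mathcal C(x^k)$.

\noindent{\bf Step 3.} If $y$ is regular and $w(y)\notin V$, compute the trial points $y_i:=\mathcal C(y+hA(y)^+e_i)$, where $e_1,\dots,e_{m-1}$ is the canonical basis of $\R^{m-1}$. Let $Z$ and $Y$ have the columns
$$(y_i-y)/h\qquad\text{and}\qquad(J(y_i)-J(y))^Tw(y)/h,$$
respectively. Find a global minimizer $z$ of
\begin{equation}\label{sub}
\lambda(y,Zz)+\tfrac12\ip{Zz}{Yz}\qquad\text{over }z\in\R^{m-1},\ \|z\|\le\sqrt h.
\end{equation}
If $\lambda(y,Zz)<0$, replace $y$ by $S(y,Zz)$.

\noindent{\bf Step 4.} If $\|\vartheta(y)\|\le h/2$, set $x^{k+1}:=y$. Otherwise set $x^{k+1}:=y+\alpha\vartheta(y)$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ with $\Phi(y+\alpha\vartheta(y))\preceq\Phi(y)-\rho\alpha\|\vartheta(y)\|^2\xi$.

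\noindent{\bf Step 5.} Set $k\leftarrow k+1$ and return to Step 2.\\[-2mm]
\rule{\linewidth}{1.2pt}
\medskip

Each cycle leads from $x^k$ to $x^{k+1}$ by at most $q+2$ steps, and every one of these steps decreases $\Phi$. The storage is $O(mn)$. From now on we suppose that the algorithm does not stop.

\begin{theorem}
If $\Delta=\{x:\Phi(x)\preceq\Phi(x^0)\}$ is bounded, then $\lim_{k\to\infty}\vartheta(x^k)=0$.
\end{theorem}
\begin{proof}
All accepted points lie in the compact set $\Delta$. The Jacobian is Lipschitz on a ball that contains $y+\alpha\vartheta(y)$ for all $y\in\Delta$ and $\alpha\in[0,1]$. Hence the step sizes in Step 4 are bounded below by some $\alpha_{\min}>0$.

Fix $v\in V$. Each steepest descent step in Step 4 lowers $\ip v\Phi$ by at least $\rho\alpha_{\min}\|\vartheta(y)\|^2$. If there are infinitely many such steps, then $\vartheta(y)\to0$ and $x^{k+1}-y\to0$ along them. By uniform continuity, $\vartheta(x^{k+1})\to0$ along them too. In every case
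$$\|\vartheta(x^{k+1})\|\le\tfrac12\|\vartheta(x^k)\|+o(1),$$
which proves the claim.
\end{proof}

\section{Quadratic convergence}
Throughout this section, $x^*$ is nondegenerate and $\varepsilon>0$ is sufficiently small. The range of $J_*$ does not contain $\xi$. Hence $x^*$ is regular, and $A_*:=A(x^*)$ has kernel $T$. The maps $w(\cdot)$, $g(\cdot)$, $P(\cdot)$ and $A(\cdot)^+$ are Lipschitz near $x^*$, with $w(x^*)=w^*$ and $P(x^*)=P$. Taking $v=w^*$ in \eqref{id1} gives
\begin{equation}\label{gexp}
g(x)=PH(x-x^*)+O(\|x-x^*\|^2).
\end{equation}
For the statements about Wolfe steps only, we use the additional condition
\begin{equation}\label{cvx}
Q(s)\in\inte E\qquad\text{for all }s\in K\setminus\{0\}.
\end{equation}
For $E=\R^m_+$, it holds if every $\nabla^2\Phi_i(x^*)$ is positive definite.

We first show that the search rule never shortens the step.

\begin{lemma}\label{Lsearch}
Let $\lambda(x,d)<0$ and $\|x-x^*\|+\|d\|\le\varepsilon$. Then $\ip d{Hd}\asymp\|d\|^2$,
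$$\bar\alpha=\frac{-\lambda(x,d)}{\ip d{Hd}}(1+O(\varepsilon))\qquad\text{and}\qquad
S(x,d)=x+\bar\alpha d+O(\|\bar\alpha d\|^2).$$
If \eqref{cvx} holds, then the step in {\rm(S1)} is accepted.
\end{lemma}
\begin{proof}
We have $\gamma(J_*d)\le O(\varepsilon)\|d\|$, so Lemma \ref{Lloc}(i) gives the first claim. The formula for $\bar\alpha$ follows from $c=Q(d)+O(\varepsilon\|d\|^2)$ and $w(x)=w^*+O(\varepsilon)$. Put
$$s=\bar\alpha d,\qquad\hat c=\bar\alpha^2c,\qquad\omega=-\lambda(x,s)=\ip{w(x)}{\hat c},\qquad b=J(x)s+\omega\xi.$$
Then $\gamma(b)=0$, $\omega\asymp\|s\|^2$ and $\hat c=Q(s)+O(\varepsilon\omega)$. By \eqref{cs}, $s=O(\varepsilon)$.

The two trial steps $s_1=s+\bar\alpha^2\nu$ and $s_2=s+2\bar\alpha^2\nu$ both equal $s+O(\|s\|^2)$. By \eqref{id3},
$$J(x)s_1=b-\tfrac12\omega\xi-\tfrac12\hat c,\qquad J(x)s_2=b-\hat c.$$
For $i=1,2$, Taylor's formula gives
\begin{equation}\label{taylor}
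\begin{aligned}
\Phi(x+s_i)-\Phi(x)&=J(x)s_i+\tfrac12\hat c+O(\varepsilon\omega),\\
J(x+s_i)s_i&=J(x)s_i+\hat c+O(\varepsilon\omega).
\end{aligned}
\end{equation}
Thus $\gamma(\Phi(x+s_1)-\Phi(x))=-\omega/2+O(\varepsilon\omega)\le-\rho\omega$. If (S2) is reached, it accepts $\alpha=\bar\alpha$. Hence $S(x,d)$ is $x+s_1$ or $x+s_2$.

Assume \eqref{cvx}. The compactness argument of Lemma \ref{Lloc}(i) gives a constant $\delta'>0$ such that $\lambda(x,s_2)\le\gamma(-\hat c)\le-\delta'\omega$. By \eqref{taylor},
\begin{align*}
\gamma(\Phi(x+s_2)-\Phi(x))&=\gamma\big(\tfrac12b+\tfrac12J(x)s_2\big)+O(\varepsilon\omega)\le\tfrac12\lambda(x,s_2)+O(\varepsilon\omega),\\
\lambda(x+s_2,s_2)&=\gamma(b)+O(\varepsilon\omega)=O(\varepsilon\omega).
\end{align*}
Since $\rho<1/2$ and $\sigma,\mu>0$, the vector $s_2$ is a generalized Wolfe step.
\end{proof}

Next we show that a sweep follows the linear CG method for the restriction of $H$ to $T$. This is the form that conjugacy takes in the vector setting.

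\begin{lemma}\label{Lsweep}
If $\|x-x^*\|\le\varepsilon$, then
$$\mathcal C(x)-x^*=O(\varepsilon),\qquad A_*(\mathcal C(x)-x)=O(\varepsilon^2),\qquad g(\mathcal C(x))=O(\varepsilon^2).$$
\end{lemma}
\begin{proof}
We first show by induction that, as long as the sweep continues,
\begin{equation}\label{ind}
y^j-x^*=O(\varepsilon),\qquad\|g^j\|\le\|d^j\|=O(\|g^j\|).
\end{equation}
This is clear for $j=0$. If it holds for $j$, then $d^j=O(\varepsilon)$. Theorem \ref{Tdesc} and Lemma \ref{Lsearch} give $\bar\alpha=O(1)$ and $y^{j+1}-y^j=O(\|g^j\|)$. Hence $g^{j+1}-g^j=O(\|g^j\|)$ and $|\beta_{j+1}|\,\|d^j\|=O(\|g^{j+1}\|)$. This proves \eqref{ind} for $j+1$, and it also shows that $\beta_{j+1}=O(1)$. There are at most $q$ steps, so the constants stay bounded.

Let $G=PHP+I-P$. This matrix is positive definite and leaves $T$ invariant. Since $P(y^j)d^j=d^j$, we have $d^j-Pd^j=O(\varepsilon\|d^j\|)$. By Lemma \ref{Lsearch},
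$$y^{j+1}-y^j=\frac{\|g^j\|^2}{\ip{d^j}{Gd^j}}\,d^j+O(\varepsilon^2).$$
Therefore $A_*(y^{j+1}-y^j)=O(\varepsilon^2)$, and the first two claims follow.

All the points $y^j$ are regular, so an early stop means that $g(\mathcal C(x))=0$. Suppose that there is no early stop. Define
\begin{align*}
U(g,d)&=g+\frac{\|g\|^2}{\ip d{Gd}}\,Gd,\\
W(g',g,d)&=-g'+\frac{\ip{g'}{g'-g}}{\|g\|^2}\Big(d-\frac{\ip{g'}d}{\|g'\|^2}\,g'\Big),
\end{align*}
with $U(0,0)=0$ and $W(0,g,d)=0$. From \eqref{gexp}, \eqref{dir} and $P(y^{j+1})d^j=d^j+O(\varepsilon^2)$, we obtain
\begin{equation}\label{pert}
g^{j+1}=U(g^j,d^j)+O(\varepsilon^2),\qquad d^{j+1}=W(g^{j+1},g^j,d^j)+O(\varepsilon^2).
\end{equation}
Both maps are positively homogeneous of degree one. They are locally Lipschitz where $g\ne0$ and $d\ne0$. This includes the points with $g'=0$, because a cubic form in $g'$ divided by $\|g'\|^2$ is Lipschitz. For any $L\ge1$, consider the closed cone
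$$\mathcal D_L=\{(g',g,d):\|g\|\le\|d\|\le L\|g\|,\ \|g'\|\le L\|g\|\}.$$
By compactness, $U$ and $W$ are Lipschitz on its intersection with the unit sphere. By homogeneity, they are Lipschitz on all of $\mathcal D_L$.

Let $(\hat g^j,\hat d^j)$ solve \eqref{pert} without the error terms, starting from $\hat g^0=Pg^0$ and $\hat d^0=-\hat g^0$. These are the residuals and directions of the linear CG method for $G$ on $T$, because that method has $\hat g^{j+1}\perp\hat g^j,\hat d^j$. As $\dim T=q$, we have $\hat g^q=0$ \cite{HS}.

The induction used for \eqref{ind} applies to this sequence as well. So the triples $(g^{j+1},g^j,d^j)$ and $(\hat g^{j+1},\hat g^j,\hat d^j)$ all lie in one cone $\mathcal D_L$, with $L$ independent of $x$. Since $g^0-\hat g^0=O(\varepsilon^2)$, the Lipschitz bounds and \eqref{pert} give, by induction,
\begin{equation}\label{track}
g^j-\hat g^j=O(\varepsilon^2)\quad(j\le q),\qquad d^j-\hat d^j=O(\varepsilon^2)\quad(j<q).
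\end{equation}
In particular $g^q=O(\varepsilon^2)$.
\end{proof}

If $w^*$ lies on the boundary of $E^*$, a small $g$ does not imply an equally small $\vartheta$. Step 3 closes this gap.

\begin{lemma}\label{Lbdry}
Let $\varepsilon=\|x^k-x^*\|$ and $\Phi(x^*)\preceq\Phi(x^k)$. The point $y^+$ that enters Step 4 satisfies $y^+-x^*=O(\varepsilon)$ and $\vartheta(y^+)=O(\varepsilon^2)$.
\end{lemma}
\begin{proof}
Let $y=\mathcal C(x^k)$. If $w(y)\in V$, then $y^+=y$ and $\vartheta(y)=-g(y)$, so Lemma \ref{Lsweep} applies. Suppose that $w(y)\notin V$. By Lemma \ref{Lloc}(iii), $h\asymp\varepsilon$. Applying Lemma \ref{Lsweep} to each trial sweep gives
\begin{equation}\label{ZY}
Z=O(1),\qquad A_*Z=I+O(\varepsilon),\qquad Y=HZ+O(\varepsilon),\qquad PHZ=O(\varepsilon).
\end{equation}
The last estimate follows from \eqref{gexp}, since $g(y)$ and $g(y_i)$ are $O(\varepsilon^2)$.

Let $z$ solve \eqref{sub} and put $s=Zz$. Then $\|s\|\asymp\|z\|=O(\sqrt\varepsilon)$. The optimal value is at most zero, so
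\begin{equation}\label{val}
\lambda(y,s)\le-\tfrac12\ip s{Yz}=-\tfrac12\ip s{Hs}+O(\varepsilon\|s\|^2).
\end{equation}
In particular $\gamma(J_*s)\le O(\sqrt\varepsilon)\|s\|$, and Lemma \ref{Lloc}(i) gives $\ip s{Hs}\ge\delta\|s\|^2$. Now \eqref{val} and \eqref{cs} imply $s=O(\varepsilon)$. Thus the constraint in \eqref{sub} is inactive, and there is $v\in V$ with
\begin{equation}\label{kkt}
\ip v{J(y)s}=\lambda(y,s),\qquad Z^TJ(y)^Tv+\tfrac12(Z^TY+Y^TZ)z=0.
\end{equation}

Put $r=J(y)^Tv+Hs$. By \eqref{ZY} and \eqref{kkt}, $Z^Tr=O(\varepsilon^2)$. By \eqref{id1},
$$Pr=g(y)+(P-P(y))(r-Hs)+PHZz=O(\varepsilon^2+\varepsilon\|r\|).$$
Write $r=Pr+A_*^Tp$. Then $(A_*Z)^Tp=Z^Tr-Z^TPr$, so $\|r\|=O(\|Pr\|+\|Z^Tr\|)$. It follows that $r=O(\varepsilon^2)$. Hence $J_*^Tv=O(\varepsilon)$, and $v=w^*+O(\varepsilon)$ by Lemma \ref{Lloc}(ii).

If $s=0$, then $y^+=y$. Otherwise, taking the inner product of the second equation in \eqref{kkt} with $z$ gives
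$$-\lambda(y,s)=\ip s{Yz}=(1+O(\varepsilon))\ip s{Hs}>0,$$
and Lemma \ref{Lsearch} applies with $\bar\alpha=1+O(\varepsilon)$. In both cases $y^+=y+s+O(\varepsilon^2)$. Therefore
$$\|\vartheta(y^+)\|\le\|J(y^+)^Tv\|\le\|r\|+O(\varepsilon^2)=O(\varepsilon^2).\qedhere$$
\end{proof}

We can now prove the vector analogue of the $n$-step quadratic convergence theorem.

\begin{theorem}\label{Tmain}
Suppose that the sequence $\{x^k\}$ of Algorithm CT-PRP has a nondegenerate cluster point $x^*$. Then $x^k\to x^*$, and there is $C>0$ such that
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$$
for all large $k$. Moreover, the following hold for all large $k$.
\begin{enumerate}
\item[\rm(i)] The safeguard in Step 4 is not used, so a cycle has at most $n-m+2$ steps.
\item[\rm(ii)] If $x^*$ is interior, Step 3 is not used either. A cycle then consists of at most $n-m+1$ steps, with directions of the form \eqref{general}.
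\item[\rm(iii)] If \eqref{cvx} holds, every step is a generalized Wolfe step along a descent direction.
\end{enumerate}
\end{theorem}
\begin{proof}
By monotonicity and the closedness of $E$, every accepted point $x$ satisfies $\Phi(x^*)\preceq\Phi(x)$. Take $k$ such that $\varepsilon=\|x^k-x^*\|$ is small. Lemmas \ref{Lloc}(iii) and \ref{Lbdry} give $h\asymp\varepsilon$ and $\vartheta(y^+)=O(\varepsilon^2)$. Hence Step 4 sets $x^{k+1}=y^+$. Applying Lemma \ref{Lloc}(iii) at $y^+$, we obtain
$$\|x^{k+1}-x^*\|=O(\|\vartheta(y^+)\|)=O(\varepsilon^2).$$
This is at most $\varepsilon/2$, so the argument applies again at every later index. This proves convergence, the rate and (i). If $w^*\in\inte E^*$, then $w(x)\in V$ for all $x$ near $x^*$, which gives (ii). Part (iii) follows from Lemma \ref{Lsearch}.
\end{proof}

Theorem \ref{Tmain} places no restriction on $\chi$. It applies to Example \ref{Echi}, where descent sequences converge at best linearly. The next two remarks record further consequences of its proof.

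\begin{remark}[Straight steps below the threshold]
Let $E=\R^m_+$, let $x^*$ be interior, and suppose that $\Gamma(s)\le\bar\chi\|s\|_H^2$ on $T$ with $\bar\chi<1-2\rho$. In the definition of $\nu$ in \eqref{cnu}, replace $c$ by its positive part $c_+$. In the notation of Lemma \ref{Lsearch}, we then have
$$J(x)s_1=b-\tfrac12\hat c_+-t\xi,\qquad t:=\omega-\tfrac12\ip{w(x)}{\hat c_+}\ge\tfrac12(1-\bar\chi)\omega-O(\varepsilon\omega).$$
Thus $s_1$ is a descent direction. By \eqref{taylor}, $\gamma(\Phi(x+s_1)-\Phi(x))\le-t+O(\varepsilon\omega)\le-\rho\omega$, so (S2) still accepts $\bar\alpha$. The rest of the proof is unchanged. The iterates eventually form a descent sequence, and they converge $q$-step quadratically. When $n=m$ we may take $\bar\chi=\chi$. In that case, with $\rho$ small enough, this variant covers the whole range $\chi<1$.
\end{remark}

\begin{remark}[Short sweeps]
Let the sweeps have length $\ell<q$, and suppose that $x^k\to x^*$ with $x^*$ interior. By Lemma \ref{Lloc}(iii) and \eqref{gexp}, accepted points satisfy
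$$f(x)=\tfrac12\ip{g(x)}{G^{-1}g(x)}+O(\|x-x^*\|^3).$$
Combining \eqref{track} with the Chebyshev bound for linear CG and with monotonicity gives
$$\limsup_{k\to\infty}\frac{f(x^{k+1})}{f(x^k)}\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2\ell},$$
where $\kappa$ is the condition number of $H$ on $T$. This factor depends on the problem only through $\kappa$.
\end{remark}

\section{Final remarks and future directions}
In scalar optimization, restricting a method to descent directions does not prevent fast convergence. In vector optimization, the same restriction imposes the local rate $\max\{0,(\chi-1)/(\chi+1)\}$ and the global complexity $\Omega(\varepsilon^{-2})$. Monotonicity alone does not impose the local barrier. With a third term taken from the span of the gradients and a curved search, a CG method decreases every objective at every step and still converges multi-step quadratically.

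The results here are theoretical, and the practical performance of Algorithm CT-PRP has not been tested. Theorem \ref{Tmain} requires $\operatorname{rank}J(x^*)=m-1$, and it would be useful to allow nonunique weights. At boundary points, Step 3 costs $m-1$ trial sweeps and a possibly nonconvex subproblem in $m-1$ variables. We do not know whether these sweeps can be avoided. It also remains open whether a practical method with straight steps can attain the rate of Theorem \ref{Trate} from every nearby starting point.

\begin{thebibliography}{99}
\small
\bibitem{CDM} L. Calder\'on, M.A. Diniz-Ehrhardt, J.M. Mart\'inez, On high-order model regularization for multiobjective optimization. Optim. Methods Softw. \textbf{37}, 175--191 (2022).
\bibitem{CTY} J. Chen, L. Tang, X. Yang, A Barzilai-Borwein descent method for multiobjective optimization problems. Eur. J. Oper. Res. \textbf{311}, 196--209 (2023).
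\bibitem{CY} J. Chen, X. Yang, Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792 (2026).
\bibitem{Che} W. Cheng, A two-term PRP-based descent method. Numer. Funct. Anal. Optim. \textbf{28}, 1217--1230 (2007).
\bibitem{Coh} A.I. Cohen, Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. \textbf{9}, 248--259 (1972).
\bibitem{FGS} J. Fliege, L.M. Gra\~na Drummond, B.F. Svaiter, Newton's method for multiobjective optimization. SIAM J. Optim. \textbf{20}, 602--626 (2009).
\bibitem{FVV} J. Fliege, A.I.F. Vaz, L.N. Vicente, Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. \textbf{34}, 949--959 (2019).
\bibitem{FGM} E.H. Fukuda, L.M. Gra\~na Drummond, A.M. Masuda, A conjugate directions-type procedure for quadratic multiobjective optimization. Optimization \textbf{71}, 419--437 (2022).
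\bibitem{GGM} D.S. Gon\c{c}alves, M.L.N. Gon\c{c}alves, J.G. Melo, A cubic regularization method for multiobjective optimization. arXiv:2506.08181 (2025).
\bibitem{GS} L.M. Gra\~na Drummond, B.F. Svaiter, A steepest descent method for vector optimization. J. Comput. Appl. Math. \textbf{175}, 395--414 (2005).
\bibitem{HL} C. He, Z. Liu, A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization. arXiv:2612.05122 (2026).
\bibitem{HS} M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. \textbf{49}, 409--436 (1952).
\bibitem{LT} D.H. Li, B.S. Tian, $n$-step quadratic convergence of the MPRP method with a restart strategy. J. Comput. Appl. Math. \textbf{235}, 4978--4990 (2011).
\bibitem{LD} G. Lin, S. Du, A three-term Polak-Ribi\`ere-Polyak conjugate gradient method for vector optimization. arXiv:2505.08408 (2025).
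\bibitem{LP} L.R. Lucambio P\'erez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization. SIAM J. Optim. \textbf{28}, 2690--2720 (2018).
\bibitem{LP2} L.R. Lucambio P\'erez, L.F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026).
\bibitem{MP} D.Q. Mayne, E. Polak, A superlinearly convergent algorithm for constrained optimization problems. Math. Program. Stud. \textbf{16}, 45--61 (1982).
\bibitem{NYF} Y. Narushima, H. Yabe, J.A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. SIAM J. Optim. \textbf{21}, 212--230 (2011).
\bibitem{PS} L.F. Prudente, D.R. Souza, Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429 (2023).
\bibitem{RW} C.W. Royer, S.J. Wright, Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. SIAM J. Optim. \textbf{28}, 1448--1477 (2018).
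\bibitem{Sam} P.R. Sampaio, Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025).
\bibitem{Smi} S.T. Smith, Optimization techniques on Riemannian manifolds. Fields Inst. Commun. \textbf{3}, 113--136 (1994).
\bibitem{Wan} Y.H. Wan, On local Pareto optima. J. Math. Econ. \textbf{2}, 35--42 (1975).
\bibitem{ZZL} L. Zhang, W. Zhou, D.H. Li, A descent modified Polak-Ribi\`ere-Polyak conjugate gradient method and its global convergence. IMA J. Numer. Anal. \textbf{26}, 629--640 (2006).
\end{thebibliography}
\end{document}
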